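\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\def\veps{\varepsilon}
\def\norm#1{\|#1\|}
\def\EE{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\SO{\mathrm{SO}}

\title{The Skeleton $s$-step Method and the Bandwidth Cost of Positive Definite Systems on Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $s$-step conjugate gradient (CG) method divides the number of messages in a parallel solve by $s$, but it does not reduce the number of words moved. We show that, up to logarithmic factors, the words can be divided by $s$ as well, and that for deep ghost zones no algorithm does better in the worst case.

Let $A$ be any symmetric matrix on a $d$-dimensional mesh with spectrum in a known interval $[1/\kappa,1]$. Each processor owns a cube of side $m$ and stores the data within distance $s$ of it. For $s$ between a logarithm and $\min\{m,\sqrt\kappa\}$, our \emph{skeleton $s$-step method} solves $Ax=b$ with $\widetilde O(m^{d-1}\sqrt\kappa/s)$ words per processor, against order $m^{d-1}\sqrt\kappa$ for $s$-step CG in the worst case. With the cost of fetching the stored data included, $\widetilde O(m^{d-1}\kappa^{1/4})$ words suffice once $m=\widetilde\Omega(\kappa^{1/4})$. If the spectrum lies in a known union of intervals that are not too short, the same factor $s$ in words is saved relative to the best polynomial iteration for that set. Local arithmetic is assumed exact.

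Conversely, take $d\geq2$, two unknowns per mesh point, relative error at most $1/\kappa$, and $\kappa^{3/8}\lesssim s\lesssim\min\{m,\sqrt\kappa\}$. Then every algorithm, even with randomization and unlimited local computation, must move $\widetilde\Omega(m^{d-1}\sqrt\kappa/s)$ bits through a processor. For smaller $s$ our upper and lower bounds do not meet.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the amount of data that processors must exchange in order to solve $Ax=b$, where $A\in\mathbb{R}^{N\times N}$ is sparse and symmetric positive definite. We take $A$ to be defined on a $d$-dimensional mesh, with arbitrary coefficients, and give each processor a cube of side $m$. If the condition number is $\kappa$, the conjugate gradient (CG) method reaches relative error $\veps$ in $\widetilde O(\sqrt\kappa)$ iterations. Throughout, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(N\kappa/\veps)$. In each iteration a processor synchronizes with the others and exchanges its boundary, about $m^{d-1}$ words, with its neighbors.

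The $s$-step variants of CG~\cite{CG89,DHMY} communicate only once every $s$ iterations. Carson's adaptive method~\cite{Carson17} chooses $s$ in each block to be as large as the requested accuracy allows. These advances reduce latency. They leave the bandwidth cost where it was, because messages that are $s$ times less frequent are also $s$ times longer. The known lower bounds for Krylov computations~\cite{SCKD} suggest that this is unavoidable. Those bounds, however, apply to computing a Krylov basis, and a solver is not obliged to compute one.

We therefore ask how many words are needed to \emph{solve the system}, given the ghost zone of depth $s$ that an $s$-step method already stores. We obtain three results.

First, $\widetilde O(m^{d-1}\sqrt\kappa/s)$ words per processor suffice for every such matrix, provided spectral bounds are known and $s$ lies between a logarithm and $\min\{m,\sqrt\kappa\}$ (Theorem~\ref{thm:upper}). The method needs no global synchronization. Its messages and arithmetic are within logarithmic factors of the worst-case bounds for $s$-step CG. In two dimensions with $s=m\leq\sqrt\kappa$, it moves only polylogarithmically many words for each of the $\sqrt\kappa$ iterations that it replaces. If the ghost data must first be fetched and $m=\widetilde\Omega(\kappa^{1/4})$, the total is $\widetilde O(m^{d-1}\kappa^{1/4})$ words (Corollary~\ref{cor:quarter}).

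Second, the saving does not come from comparing against a pessimistic iteration count. For any known union of intervals of at least inverse polynomial length that contains the spectrum, the same factor is saved relative to the best polynomial iteration for that set (Theorem~\ref{thm:sets}). This result counts unrounded words and does not bound the arithmetic.

Third, the factor $s$ is optimal up to logarithms among all algorithms when $\kappa^{3/8}\lesssim s\lesssim\min\{m,\sqrt\kappa\}$ (Theorem~\ref{thm:lower}). Here $d\geq2$, $\veps\leq1/\kappa$, and there are two unknowns per mesh point. In this range the worst-case bandwidth cost of the problem is thus $\widetilde\Theta(m^{d-1}\sqrt\kappa/s)$. For smaller $s$ a gap remains.

Section~\ref{sec:background} fixes the model, and section~\ref{sec:related} describes related work. Section~\ref{sec:method} develops the skeleton $s$-step method, and section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} collects open problems.

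\section{Background: communication in $s$-step methods}\label{sec:background}

The mesh is $\{1,\ldots,M\}^d$ with the $\ell_\infty$ distance, where $M\geq2m$ is a multiple of $m$. Each point carries a fixed number of unknowns, and $A$ couples two unknowns only if their points are at distance at most one. Constants may depend on $d$ and on the number of unknowns per point. The symbol $\norm{\cdot}$ denotes the 2-norm. We assume that $A$ is symmetric with spectrum in $[1/\kappa,1]$, that $\kappa\geq2$ is known, and that $\norm{b}=1$. Hence $1\leq\norm{x}\leq\kappa$.

The mesh is cut into cubes of side $m$, one per processor. With a \emph{ghost zone of depth $s$}, a processor is given the rows of $A$ and the entries of $b$ at all points within distance $s$ of its cube. For $s\leq m$ this increases its storage by a constant factor. It must output the entries on its cube of a vector $\widehat x$ with
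\begin{equation}\label{eq:goal}
\norm{\widehat x-x}\leq\veps\norm{x},\qquad 0<\veps\leq1.
\end{equation}
An \emph{exchange} is a step in which each processor sends one message to each of its at most $3^d-1$ neighbors.

A processor that holds a vector $v$ within distance $s$ of its cube can evaluate $q(A)v$ on the cube, for any polynomial $q$ of degree at most $s$, without communication. This is the matrix powers kernel~\cite{DHMY}, which $s$-step CG uses to build its bases. Before each block the ghost values of the starting vectors must be refreshed, at a cost of $\Theta(m^{d-1}s)$ words. The cost per iteration is therefore $\Theta(m^{d-1})$ words for every $s\leq m$.

\section{Related work}\label{sec:related}

We review $s$-step methods and their lower bounds, the sources of our algorithm, and bounds from communication complexity.

\subsection{$s$-step methods and dependency graphs}
Work on adaptive and well-conditioned bases~\cite{Carson17,Carson19,DAmbra} makes larger $s$ usable but does not change the word count above. Scquizzato and Silvestri~\cite{SS} bound the communication needed to evaluate stencil dependency graphs. Solomonik, Carson, Knight, and Demmel~\cite{SCKD} prove a tradeoff $WS^{d-1}=\Omega(k^d)$ between words $W$ and synchronizations $S$ for schedules that compute a $k$-step Krylov basis on a mesh. With $s=m\leq k=\sqrt\kappa$, our method has $WS^{d-1}=\widetilde O(k^d/m)$. That tradeoff therefore does not extend to solving linear systems.

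\subsection{Inner--outer iteration and domain decomposition}
The ingredients of our algorithm are classical. Shifted inverses of sparse matrices decay exponentially~\cite{DMS}. Chebyshev-type iterations tolerate inexact inner solves~\cite{GO}, and accelerating a sequence of shifted solves is standard in optimization~\cite{FGKS}. Recovering interior values from interface values is the basis of substructuring~\cite{TW}.

For elliptic problems, domain decomposition gives strong communication bounds, but these rely on properties of the differential operator. For general positive definite matrices, Shin, Zavala, and Anitescu~\cite{SZA} prove convergence of an overlapping scheme when the overlap is large in terms of the conditioning. We allow arbitrary coefficients and any overlap above a logarithm.

Our use of Green's functions to measure convergence follows~\cite{DTT}. Lemma~\ref{lem:green} is an inequality of the type introduced by Ancona~\cite{Ancona}.

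\subsection{Communication complexity}
The bit lower bounds of~\cite{TL,AK} do not grow with $\kappa$, and that of~\cite{VWW} concerns exact solution. Bounds proportional to $\sqrt\kappa$ are known for rounds, under a span assumption on the algorithm~\cite{AS}, and for matrix--vector queries~\cite{DEM}. None of these restricts a processor that computes arbitrary functions of its rows, so we prove the two-party estimate that we need.

Its proof borrows the idea of following a hidden path from pointer chasing~\cite{NW}, and that of exposing predictable directions from lifting theorems~\cite{GPW}. Our loop matrices resemble the clock construction of~\cite{HHL}. The passage from one loop to many is the usual direct sum argument~\cite{BBCR}, combined with Sherstov's compression theorem~\cite{Sherstov}.

\section{The skeleton $s$-step method}\label{sec:method}

The ghost values of a Krylov vector must in general be sent in full. The ghost values of a shifted solve can instead be recomputed from the right-hand side and a thin set of transmitted values. We build the solver from such solves. For a shift $\sigma\in[1/\kappa,1]$, let
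\[
R=\sigma(A+\sigma I)^{-1},\qquad\text{so that}\qquad x=R(x+b/\sigma).
\]

\subsection{Regenerating the ghost zone}

Let $t=\lfloor s/2\rfloor\geq2$ and $s\leq m$. The \emph{skeleton} $\Gamma$ consists of the mesh points having a coordinate divisible by $t$. Its complement $D$ splits into \emph{tiles} of side at most $t-1$, no two of which are coupled by $A$. The vector $y=Rv$ satisfies
\begin{equation}\label{eq:tile}
y_D=(A_{DD}+\sigma I)^{-1}(\sigma v_D-A_{D\Gamma}y_\Gamma),
\end{equation}
which is a separate system on each tile.

The \emph{region} of a processor consists of the points within distance $t$ of its cube, the tiles containing any of these points, and the skeleton points adjacent to those tiles. It lies within distance $s$ of the cube. We call a vector \emph{available} if every processor holds its exact restriction to its region.

Suppose $2e^{-t\sqrt\sigma}\leq\eta\leq1$. The Chebyshev polynomial $p$ of degree $t+1$ for $[0,1]$, scaled so that $p(-\sigma)=1$, satisfies $|p|\leq2e^{-t\sqrt\sigma}$ on $[0,1]$. Hence $q(\lambda)=(1-p(\lambda))/(\lambda+\sigma)$ has degree $t$ and
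\begin{equation}\label{eq:q}
\Big|\sigma q(\lambda)-\frac{\sigma}{\lambda+\sigma}\Big|\leq\eta\qquad(0\leq\lambda\leq1).
\end{equation}
Algorithm~\ref{alg:kernel} uses $q$ twice, once on the skeleton and once on the tiles.

\begin{algorithm}
\caption{Skeleton kernel, as executed by one processor}\label{alg:kernel}
\begin{algorithmic}[1]
\Require available vector $v$
\Ensure available vector $\widehat y=\widehat R(v)\approx Rv$
\State Compute $\sigma q(A)v$ at the skeleton points of the cube, and round each entry to a multiple of $\eta/\sqrt N$; these values define $\widehat y_\Gamma$
\State Receive the values of $\widehat y_\Gamma$ in the rest of the region from their owners
\State On each tile of the region, compute $\widehat y_D=q(A_{DD})(\sigma v_D-A_{D\Gamma}\widehat y_\Gamma)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:kernel}
Algorithm~\ref{alg:kernel} uses one exchange of $O(m^{d-1})$ words and $O(sm^d)$ operations per processor. Its output is available, and
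\[
\norm{\widehat R(v)-Rv}\leq5\eta\kappa(\norm{v}+1).
\]
\end{lemma}

\begin{proof}
Line 1 needs $v$ only within distance $t$ of the cube. Each skeleton value is computed by a single processor, and each tile value is a fixed function of data that are the same on all processors holding the tile. Thus all copies of $\widehat y$ agree.

The points outside the cube and within distance $s$ of it are covered by $2d$ boxes of volume $O(m^{d-1}s)$ whose sides are at least $t$. A fraction $O(1/t)$ of each box belongs to $\Gamma$, so $O(m^{d-1})$ words are received, and likewise sent. Lines 1 and 3 each take $O(t)$ local matrix--vector products.

By~\eqref{eq:q}, $\norm{\widehat y_\Gamma-y_\Gamma}\leq\eta(\norm{v}+1)$. The spectrum of $A_{DD}$ lies in $[0,1]$, so $q(A_{DD})$ has norm at most $2/\sigma$ and differs from $(A_{DD}+\sigma I)^{-1}$ by at most $\eta/\sigma$. Also $\norm{A_{D\Gamma}}\leq1$ and $\norm{\sigma v_D-A_{D\Gamma}y_\Gamma}\leq2\norm{v}$. Comparing with~\eqref{eq:tile} gives $\norm{\widehat y_D-y_D}\leq4\eta(\norm{v}+1)/\sigma$. Finally, $1/\sigma\leq\kappa$.
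\end{proof}

The exact agreement of the copies is important. If each processor solved its own Dirichlet problem on its whole ghost zone, the copies would differ slightly, and later steps could amplify the differences. Common tiles leave only a single global error, which the outer iteration can absorb.

\subsection{The outer iteration}

The spectrum of $R$ lies in $[0,\mu]$, where $\mu=1-\tau^{-2}$ and $\tau=\sqrt{1+\sigma\kappa}$. Algorithm~\ref{alg:outer} applies second-order Richardson iteration to $x=R(x+b/\sigma)$.

\begin{algorithm}
\caption{Skeleton $s$-step method}\label{alg:outer}
\begin{algorithmic}[1]
\State $\Lambda=\ln(720\kappa^3/\veps)$, \ $\eta=2e^{-\Lambda}$, \ $\sigma=(\Lambda/t)^2$
\State Choose $\gamma\in(0,1)$ with $2\gamma/(1+\gamma^2)=\mu$, and set $x_{-1}=x_0=0$
\For{$k=0,1,\ldots,\lceil2\tau\Lambda\rceil-1$}
\State $x_{k+1}=(1+\gamma^2)\,\widehat R(x_k+b/\sigma)-\gamma^2x_{k-1}$
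\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Lambda=\ln(720\kappa^3/\veps)$ and $3\Lambda\leq s\leq\min\{m,\Lambda\sqrt\kappa\}$. With a ghost zone of depth $s$ and exact local arithmetic, Algorithm~\ref{alg:outer} achieves~\eqref{eq:goal} using
\[
O(\Lambda^2\sqrt\kappa/s)\ \text{exchanges},\qquad O(m^{d-1}\Lambda^2\sqrt\kappa/s)\ \text{words per processor},
\]
and no global synchronization. Words have $O(\Lambda+\log N)$ bits. Each processor performs $O(m^d\Lambda^2\sqrt\kappa)$ operations and stores $O(m^d)$ numbers.
\end{theorem}

\begin{proof}
Since $\Lambda\leq t\leq\Lambda\sqrt\kappa$, we have $\sigma\in[1/\kappa,1]$ and $2e^{-t\sqrt\sigma}=\eta$. Moreover $\tau^2\leq2\sigma\kappa\leq2\kappa$, so $\tau=O(\Lambda\sqrt\kappa/s)$. All iterates are available, and the costs follow from Lemma~\ref{lem:kernel}.

The errors $e_k=x_k-x$ obey $e_{k+1}=2\gamma(R/\mu)e_k-\gamma^2e_{k-1}+f_k$. By Lemma~\ref{lem:kernel} and $\norm{b}=1\leq\norm{x}$,
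\[
\norm{f_k}\leq10\eta\kappa\big(\norm{e_k}+3\kappa\norm{x}\big).
\]
Let $\mathcal U_k$ be the Chebyshev polynomial of the second kind evaluated at $R/\mu$, so that $\norm{\mathcal U_k}\leq k+1$. Then
\[
e_k=\gamma^k\mathcal U_ke_0-\gamma^{k+1}\mathcal U_{k-1}e_{-1}+\sum_{i<k}\gamma^{k-1-i}\mathcal U_{k-1-i}f_i.
\]
We have $(1-\gamma)^2=(1+\gamma^2)(1-\mu)\geq\tau^{-2}$. Hence $\sum_{i\geq0}(i+1)\gamma^i\leq\tau^2$ and $(2k+1)\gamma^k\leq3\tau e^{-k/(2\tau)}$, which gives
\[
\norm{e_k}\leq3\tau e^{-k/(2\tau)}\norm{x}+\tau^2\max_{i<k}\norm{f_i}.
\]
If $\norm{e_i}\leq4\tau\norm{x}\leq6\kappa\norm{x}$ for all $i<k$, the last term is at most $180\eta\kappa^3\norm{x}=\veps\norm{x}/2$. By induction this holds for every $k$. For $k\geq2\tau\Lambda$ the first term is also at most $\veps\norm{x}/2$. The transmitted values have magnitude $O(\kappa^2)$, which gives the word length.
\end{proof}

Fetching the ghost data takes one exchange of $O(m^{d-1}s)$ words, if each entry of $A$ and $b$ counts as one word. Balancing this against Theorem~\ref{thm:upper} with $s=\lceil\kappa^{1/4}\Lambda\rceil$ gives the following.

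\begin{corollary}\label{cor:quarter}
If $\kappa\geq81$ and $m\geq\kappa^{1/4}\Lambda$, processors that start with only their own rows can achieve~\eqref{eq:goal} with $O(\kappa^{1/4}\Lambda)$ exchanges and $O(m^{d-1}\kappa^{1/4}\Lambda)$ words each.
\end{corollary}

\subsection{General spectral sets}

CG can be much faster than $\sqrt\kappa$ suggests when the spectrum has gaps. Let $E\subset[1/\kappa,1]$ be a finite union of closed intervals, each of length at least $\delta$. Such sets also govern CG in finite precision~\cite{Greenbaum}. Let $G(z,w)$ be the Green's function of the complement of $E$, and put $g=G(\cdot,\infty)$. We use standard facts about these functions from~\cite{Ransford}.

By the Bernstein--Walsh inequality, a polynomial with $p(0)=1$ and $|p|\leq\veps$ on $E$ has degree at least $\ln(1/\veps)/g(0)$. Thus $1/g(0)$ plays the role of $\sqrt\kappa$.

\begin{theorem}\label{thm:sets}
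Suppose the spectrum of $A$ lies in a known set $E$ as above, and let $\Lambda_E=\ln(\kappa/(\delta\veps))$. There is a constant $C$ such that, if $C\Lambda_E\leq s\leq\min\{m,\sqrt\kappa\}$, then with a ghost zone of depth $s$ one can achieve~\eqref{eq:goal} in
\[
O\Big(\Lambda_E+\frac{\Lambda_E^2}{s\,g(0)}\Big)
\]
exchanges of $O(m^{d-1})$ words each. Here arithmetic is exact and words are not rounded.
\end{theorem}

The shifted solve converges at the rate $g(-\sigma)$, and the outer iteration at the rate $G(0,-\sigma)$. The next lemma shows that splitting the problem in this way loses only a constant in the product of the rates, whatever the set $E$.

\begin{lemma}\label{lem:green}
There is an absolute constant $c>0$ such that $G(0,-\sigma)\,g(-\sigma)\geq c\,g(0)$ for all $\sigma>0$.
\end{lemma}

\begin{proof}
Up to an additive constant, $g(z)=\int\ln|z-\lambda|\,d\omega(\lambda)$, where $\omega$ is the equilibrium measure of $E$. Since $E\subset(0,\infty)$, we have $g(z)\leq g(-\sigma)$ on the circle $|z|=\sigma$.

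Start a Brownian motion at $0$ and stop it on this circle. Let $h_+$ and $h_-$ be the probabilities that it avoids $E$ and ends on the right or left half of the circle, respectively. Then $g(0)\leq(h_++h_-)g(-\sigma)$. Reflecting the final excursion from the imaginary axis preserves the law of the path, and it takes paths counted by $h_+$ to paths counted by $h_-$. Thus $h_+\leq h_-$.

On the left half of the circle, $G(\cdot,-\sigma)$ is at least the Green's function of $\mathbb C\setminus[0,\infty)$ with pole $-\sigma$. By scaling, the latter exceeds an absolute constant $c'>0$ there. Superharmonicity gives $G(0,-\sigma)\geq c'h_-$, and the lemma follows with $c=c'/2$.
\end{proof}

We also need polynomials that attain these rates at finite degree.

\begin{lemma}\label{lem:poly}
Let $E'\subset[0,1]$ be a finite union of closed intervals of length at least $\delta'$, with Green's function $g'$ (pole at infinity). Let $\xi\in[-1,1]$ be at distance at least $\delta'$ from the convex hull of $E'$. For each $k\geq1$ there is a real polynomial $p$ of degree $k$ with $p(\xi)=1$ and
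\[
|p(z)|\leq Ck^4\delta'^{-3}e^{-kg'(\xi)}\quad\text{whenever }\operatorname{dist}(z,E')\leq h:=\delta'/k^2.
\]
\end{lemma}

\begin{proof}
Let $\omega'$ be the equilibrium measure of $E'$, and place the roots $\theta_1,\ldots,\theta_k$ at its quantiles $1/k,\ldots,k/k$. The distribution functions of $k\omega'$ and of the counting measure of the roots differ by at most one. Integrating by parts,
\[
\Big|\sum_i\ln|z-\theta_i|-k\int\ln|z-\lambda|\,d\omega'(\lambda)\Big|
\]
is at most the variation of $\ln|z-\lambda|$ for $\lambda$ in the convex hull of $E'$. This variation is at most $\ln(2/\delta')$ at $z=\xi$.

Now let $\operatorname{dist}(z,E')\leq h$, and put $z'=\operatorname{Re}z+\mathrm ih$. At $z'$ the variation is at most $2\ln(3/h)$. Comparison with a single interval of length $\delta'$ gives $g'(z')\leq2\sqrt{2h/\delta'}\leq3/k$. Since the roots are real, $|p(z)|\leq|p(z')|$. Combining these estimates proves the claim.
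\end{proof}

{\em Proof of Theorem}~\ref{thm:sets}.
Put $\delta'=\delta/(4\kappa)$, and let $C_1$ be a constant to be fixed below. We take $C$ large enough that $t\geq\max\{2,C_1\Lambda_E\}$. The function $g(-\sigma)$ increases with $\sigma$, and $g(-1)>1$ by comparison with $[0,1]$. So there is a least $\sigma\in[1/\kappa,1]$ with $t\,g(-\sigma)\geq C_1\Lambda_E$.

Apply Lemma~\ref{lem:poly} to $E$ with $\xi=-\sigma$ and degree $t+1$. As before, this yields $q$ of degree $t$ satisfying~\eqref{eq:q} on $E$, now with $\eta=O(t^4\delta'^{-3}e^{-C_1\Lambda_E})$. Run Algorithm~\ref{alg:kernel} with this $q$ and no rounding in line 1. In line 3, solve the tile systems~\eqref{eq:tile} exactly, with $\widehat y_\Gamma$ in place of $y_\Gamma$. The kernel then applies a fixed matrix $\widehat R$ with $\norm{\widehat R-R}\leq2\kappa\eta$.

The spectrum of $R$ lies in the image $E'$ of $E$ under $\lambda\mapsto\sigma/(\lambda+\sigma)$. Its intervals have length at least $\delta'$, and $E'\subset[0,1-1/(2\kappa)]$, so $g'(1)\geq1/\sqrt{2\kappa}$. By conformal invariance, $g'(1)=G(0,-\sigma)$. If $\sigma=1/\kappa$, then $E'\subset[0,1/2]$ and $g'(1)>1$. Otherwise $t\,g(-\sigma)=C_1\Lambda_E$, and Lemma~\ref{lem:green} gives $g'(1)\geq c\,t\,g(0)/(C_1\Lambda_E)$.

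Apply Lemma~\ref{lem:poly} to $E'$ with $\xi=1$ and $k=\lceil C_2\Lambda_E/g'(1)\rceil$. Since $k=O(C_2\Lambda_E\sqrt\kappa)$, we can choose $C_2$, independently of $C_1$, so that $|p|\leq\veps h/12$ within distance $h$ of $E'$. Then fix $C_1$ so large that
\[
\norm{\widehat R-R}\leq\min\{h/2,\ \veps/(32\kappa^2)\}.
\]
The boundary of the $h$-neighborhood of $E'$ has length at most $2+2\pi h/\delta'<9$. It encloses the spectrum of $\widehat R$, and the resolvent of $\widehat R$ has norm at most $2/h$ on it. Cauchy's formula gives $\norm{p(\widehat R)}\leq\veps/4$.

Let $\widetilde x=(I-\widehat R)^{-1}\widehat Rb/\sigma$. Since $\norm{(I-\widehat R)^{-1}}\leq4\kappa$,
\[
\norm{\widetilde x-x}=\norm{(I-\widehat R)^{-1}(\widehat R-R)(x+b/\sigma)}\leq\veps\norm{x}/4.
\]
Thus $\widehat x=(I-p(\widehat R))\widetilde x$ satisfies~\eqref{eq:goal}. As $p(1)=1$, this vector is a polynomial of degree $k-1$ in $\widehat R$ applied to $\widehat Rb/\sigma$. It costs $k$ calls of the kernel, and $k$ obeys the stated bound.
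\endproof

\section{A lower bound for all algorithms}\label{sec:lower}

We now allow processors unlimited computation and memory, shared random bits, and arbitrary messages to any other processor. The order, lengths, and endpoints of messages must be fixed in advance or encoded in the bits that are counted. The traffic of one processor is then a two-party protocol between it and the rest of the machine.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, with two unknowns per mesh point. There are constants $c>0$ and $\kappa_0$ such that the following holds. Let $\kappa\geq\kappa_0$, $\veps\leq1/\kappa$, and
\[
\kappa^{3/8}\sqrt{\ln(1/\veps)}\leq s\leq\min\{m/4,\ \sqrt\kappa/48\}.
\]
Suppose an algorithm with ghost zones of depth $s$ achieves~\eqref{eq:goal} with probability at least $2/3$ on every input of section~\ref{sec:background}. Then for each processor, the worst-case number of bits that it sends and receives is at least
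\[
c\,\frac{m^{d-1}\sqrt\kappa}{s}\,\frac{\ln(1/\veps)}{\ln^2\kappa}.
\]
\end{theorem}

In the hard instances, a signal circulates on loops of length $\Theta(s)$ that cross a face of the cube, and it survives for about $\sqrt\kappa/s$ laps. On each lap it is rotated by two matrices, each hidden just beyond the ghost zone of the other side. We first show that a constant fraction of a bit per channel must be sent for each lap, and then we lay out the loops.

\subsection{Predicting the action of a random rotation}

We write $P_S$ for the orthogonal projector onto $S$. For positive semidefinite $\Sigma$, let $|\Sigma|_K$ be the sum of its $K$ largest eigenvalues, which equals $\max_{\dim S\leq K}\tr(P_S\Sigma)$.

We use the following concentration inequality~\cite[Thm.~5.17]{Meckes}. If $U$ is Haar distributed on $\SO(n')$ and $\psi$ is $L$-Lipschitz in the Frobenius norm, then for $a>0$,
\begin{equation}\label{eq:conc}
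\Pr[\psi(U)>\EE\psi+La]\leq e^{-(n'-2)a^2/24}.
\end{equation}

In the next lemma, $Z$ is a guess at the location of $Uv$, and $\iota$ is a short message. The lemma says that outside one small subspace, chosen before the message, such guesses lose a factor of two.

\begin{lemma}\label{lem:predict}
Let $n$ exceed an absolute constant, let $k\geq1$, and let $S_0\subset\mathbb R^n$ be a subspace with $\dim S_0+2k\leq K\leq n/200$. Let $U$ be uniform among the elements of $\SO(n)$ with a prescribed restriction to $S_0$. For each of at most $2^{n/1000}$ indices $\iota$, fix a probability law for a pair $(v,Z)$, where $v$ is a unit vector and $Z$ is a $K$-dimensional subspace. Write $\EE_\iota$ for its expectation and $\Sigma_\iota=\EE_\iota vv^\top$.

Except with probability $e^{-kn/1000}$ over $U$, there is a subspace $S=S(U)$ of dimension at most $K$ such that, for all $\iota$,
\begin{equation}\label{eq:predict}
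\EE_\iota\norm{P_ZUv}^2\leq\tfrac12\tr(P_S\Sigma_\iota)+\tfrac12|\Sigma_\iota|_K+8K/n.
\end{equation}
\end{lemma}

\begin{proof}
Both sides of~\eqref{eq:predict} depend on the law only through $\EE_\iota[P_Z\otimes vv^\top]$. By Carath\'eodory's theorem we may assume that each law has at most $n^4+1$ atoms. The total number $\mathcal N$ of atoms, each labeled by its index, is then at most $e^{n/1000}$.

Fix $\iota$ and a subspace $S\supset S_0$ with $\dim S\leq\dim S_0+k$. Let $H$ be spanned by $k$ leading eigenvectors of the compression of $\Sigma_\iota$ to $S^\perp$, and let $\Phi$ be the sum of their eigenvalues. Write $v=P_Sv+w+r$ with $w=P_Hv$. Then
\begin{equation}\label{eq:split}
\EE_\iota\norm{w}^2=\Phi,\qquad\norm{\EE_\iota rr^\top}\leq\Phi/k,\qquad\tr(P_S\Sigma_\iota)+\Phi\leq|\Sigma_\iota|_K.
\end{equation}
Let $Z'=(I-P_{US})Z$. Since $Z\subset US\oplus Z'$,
\begin{equation}\label{eq:pyth}
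\norm{P_ZUv}^2\leq\norm{P_Sv}^2+2\norm{P_{Z'}Uw}^2+2\norm{P_{Z'}Ur}^2.
\end{equation}

Condition on the restriction of $U$ to $S$. This fixes $Z'$ for every atom. The rest of $U$ is Haar distributed on a copy of $\SO(n')$ with $n'-2\geq0.96n$. For a fixed unit vector $u\perp S$, the mean of $\norm{P_{Z'}Uu}^2$ is at most $2K/n\leq1/100$. We apply~\eqref{eq:conc} twice.

First, call an atom \emph{exposed at $S$} if $\norm{P_{Z'}Uw}^2>\norm{w}^2/8$. For $w\neq0$, the function $\norm{P_{Z'}Uw}/\norm{w}$ is $1$-Lipschitz with mean at most $1/10$. Taking $a=1/4$, a given atom is exposed with probability at most $e^{-n/400}$.

Second, $\phi(U)=(\EE_\iota\norm{P_{Z'}Ur}^2)^{1/2}$ is $\sqrt{\Phi/k}$-Lipschitz by~\eqref{eq:split}, and its mean is at most $\sqrt{2K/n}$. Taking $a=\sqrt k/4$, we find that
\begin{equation}\label{eq:rest}
2\phi(U)^2\leq8K/n+\Phi/4
\end{equation}
except with probability $e^{-kn/400}$.

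Now start from $S=S_0$. While some atom is exposed, take the first such atom in a fixed order and add its vector $w$ to $S$, for at most $k$ steps. For a fixed sequence of atoms, the resulting subspaces do not depend on $U$. Whether an atom is exposed is determined by the restriction of $U$ to the enlarged subspace. By successive conditioning, a fixed sequence of $k$ atoms is exposed in turn with probability at most $e^{-kn/400}$.

There are at most $\mathcal N^k$ such sequences. There are also at most $k\mathcal N^k$ pairs consisting of a shorter sequence and an index $\iota$. Hence, except with probability $(k+1)\mathcal N^ke^{-kn/400}\leq e^{-kn/1000}$, the process stops at a subspace $S$ where no atom is exposed and~\eqref{eq:rest} holds for all $\iota$. Averaging~\eqref{eq:pyth} then bounds the left side of~\eqref{eq:predict} by $\tr(P_S\Sigma_\iota)+\Phi/2+8K/n$. The last inequality in~\eqref{eq:split} completes the proof.
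\end{proof}

\subsection{A single loop}

Alice holds $U$ and Bob holds $V$, which are independent and Haar distributed on $\SO(n)$. A unit vector $v_0$ is known to both. For $T\geq2$ and $\theta=1-1/T$, put
\[
z=(I-\theta VU)^{-1}v_0.
\]
All maps in a protocol are assumed measurable.

\begin{proposition}\label{prop:loop}
There are absolute constants $c_0,\veps_0>0$ such that the following holds. Let $\veps\leq\min\{\veps_0,1/T\}$, $J=T\ln(1/\veps)$, and $n\geq1000\,TJ^2$. A protocol after which Alice outputs $\widehat z$ with $\norm{\widehat z-z}\leq\veps\norm{z}$, with probability at least $1/12$, uses at least $c_0nJ$ bits in the worst case.
\end{proposition}

\begin{proof}
By fixing its random bits, we may assume that the protocol is deterministic. Taking $\veps_0$ small makes $J$ and $n$ as large as needed. Set
\[
l=\lfloor J/8\rfloor,\quad j_*=2l,\quad i_*=\lfloor j_*/10\rfloor,\quad\beta=\lfloor n/1000\rfloor,\quad K=3j_*.
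\]
Then $J/5\leq j_*\leq J/4$ and $K\leq n/200$. We show that $i_*\beta$ bits do not suffice. Pad the protocol to that length, let $\Pi_i$ be its first $i\beta$ bits, and put $\Pi_{-1}=\Pi_0$.

Define the path $v_{j+1}=Uv_j$ for even $j$ and $v_{j+1}=Vv_j$ for odd $j$. Write $v_{<j}=(v_0,\ldots,v_{j-1})$. Given the earlier vectors, each new one is a function of only one of the matrices. By induction, $U$ and $V$ are therefore independent given $v_{<j}$, and each is uniform subject to its values on the path so far. The inputs producing a given value of $\Pi_i$ form a product set. Hence
\begin{equation}\label{eq:indep}
U\text{ and }V\text{ are independent given }(v_{<j},\Pi_i).
\end{equation}
We measure how predictable the path is by
\[
\Sigma_{j,i}=\EE[v_jv_j^\top\mid v_{<j},\Pi_i],\qquad F_{j,i}=\EE|\Sigma_{j,i}|_K\leq1.
\]

\emph{Step 1: a recurrence.} We claim that, for $1\leq j<j_*$ and $0\leq i\leq i_*$,
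\begin{equation}\label{eq:rec}
F_{j+1,i}\leq\tfrac12F_{j,i-1}+\tfrac12F_{j,i}+9K/n.
\end{equation}
Take $j$ even; the odd case is the same with $U$ and $V$ interchanged. Let $Z$ be a leading $K$-dimensional eigenspace of $\Sigma_{j+1,i}$. It is a function of $(v_{<j},v_j,\Pi_i)$, and $F_{j+1,i}=\EE\norm{P_ZUv_j}^2$.

Fix $v_{<j}$, and let $S_0=\operatorname{span}(v_0,v_2,\ldots,v_{j-2})$. For each value $\pi$ of $\Pi_{i-1}$, apply Lemma~\ref{lem:predict} with $k=j_*$. The indices $\iota$ are the at most $2^\beta$ values of $\Pi_i$ that extend $\pi$ and have positive probability. The law attached to $\iota$ is that of $(v_j,Z)$ given $\Pi_i=\iota$. The probability that $U$ is exceptional for some $\pi$ is at most $2^{i_*\beta}e^{-j_*n/1000}\leq K/n$. For exceptional $U$ we take $S=\{0\}$ and bound the left side of~\eqref{eq:predict} by one.

By~\eqref{eq:indep}, conditioning further on $U$ does not change the law attached to $\iota$. Averaging~\eqref{eq:predict} therefore gives, conditionally on $v_{<j}$,
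\[
\EE\norm{P_ZUv_j}^2\leq\tfrac12\EE\tr(P_S\Sigma_{j,i})+\tfrac12\EE|\Sigma_{j,i}|_K+9K/n.
\]
Here $S$ depends only on $U$ and $\Pi_{i-1}$, while $v_j$ depends only on $V$. Using~\eqref{eq:indep} at both $i$ and $i-1$,
\[
\EE\tr(P_S\Sigma_{j,i})=\EE\norm{P_Sv_j}^2=\EE\tr(P_S\Sigma_{j,i-1})\leq\EE|\Sigma_{j,i-1}|_K.
\]
Averaging over $v_{<j}$ proves~\eqref{eq:rec}.

\emph{Step 2: the end of the path is unpredictable.} Since $F_{1,0}=K/n$, the recurrence gives $F_{j,0}\leq9jK/n$. Induction on $j$ then gives $F_{j,i}\leq9jK/n+2^i(3/4)^{j-1}$. As $2^{1/10}\cdot\frac34<e^{-1/5}$,
\begin{equation}\label{eq:small}
F_{j_*,i_*}\leq\frac{27J^2}{16n}+2\veps^{T/25}\leq\frac1{150\,T}
\end{equation}
for sufficiently small $\veps_0$.

\emph{Step 3: an accurate solution predicts it.} From $z-v_0=\theta VUz$ we obtain $\norm{z-v_0}=\theta\norm{z}$. Therefore
\[
z^\top v_0=\tfrac12\big(1+(1-\theta^2)\norm{z}^2\big)\geq\sqrt{1-\theta^2}\,\norm{z}\geq T^{-1/2}\norm{z}.
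\]
Define
\[
u=\theta^{-l}\Big(z-\sum_{i<l}\theta^iv_{2i}\Big)=(VU)^lz,
\]
and let $\widehat u$ be given by the first expression with $\widehat z$ in place of $z$. Then $\norm{u}=\norm{z}$ and $u^\top v_{j_*}=z^\top v_0$.

We have $\theta^{-l}\leq e^{2l/T}\leq\veps^{-1/4}$. When the protocol succeeds, it follows that
\[
\norm{\widehat u-u}\leq\veps^{3/4}\norm{z}\leq\tfrac12T^{-1/2}\norm{z},
\]
and hence $(\widehat u^\top v_{j_*})^2\geq\norm{\widehat u}^2/(9T)>0$.

The vector $\widehat u$ is a function of $(U,v_{<j_*},\Pi_{i_*})$. Since $j_*$ is even, $v_{j_*}$ is a function of $V$ and $v_{<j_*}$. By~\eqref{eq:indep}, $F_{j_*,i_*}\geq\EE\norm{\Sigma_{j_*,i_*}}\geq1/(108\,T)$. This contradicts~\eqref{eq:small}.
\end{proof}

\subsection{Placing many loops on the mesh}

We need two published facts. First, every element of $\SO(n)$ is a product of at most $2n-3$ \emph{layers}, each a direct sum of ones and rotations of adjacent coordinates. This follows from the parallel Givens factorization of Sameh and Kuck~\cite{SK}.

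Second, we use Sherstov's theorem~\cite{Sherstov}. Consider a private-coin protocol on independent inputs from finite sets, whose transcript has mutual information $\mathcal I$ with the pair of inputs. For any fixed $\zeta>0$, there is a public-coin protocol with $O((\math{\mathcal I}+2)\log^2(\mathcal I+2))$ bits in the worst case that simulates it with error $\zeta$. This means that its transcript and public coins determine a simulated transcript, whose joint law with the inputs is within total variation distance $\zeta$ of the original.

{\em Proof of Theorem}~\ref{thm:lower}.
Fix a processor, called Alice, and let Bob simulate all the others. Suppose Alice sends and receives at most $B$ bits.

\emph{One loop.} Let $n=s$, $L=12s$, and $\rho=1-2/\sqrt\kappa$. Given $Q_1,\ldots,Q_L\in\SO(n)$, let $W$ be the orthogonal matrix on $L$ blocks of length $n$ that maps block $\ell$ to block $\ell+1\pmod L$ by $Q_\ell$. Let $e$ equal $v_0$ in block $1$ and zero elsewhere. Define
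\begin{align*}
A_0&=\tfrac14(I-\rho W)^\top(I-\rho W)=\tfrac14\big((1+\rho^2)I-\rho(W+W^\top)\big),\\
b_0&=\tfrac14(I-\rho W)^\top e.
\end{align*}
The spectrum of $A_0$ lies in $[1/\kappa,1]$.

Given $U,V\in\SO(n)$, choose layers with $Q_{2s-1}\cdots Q_1=U$ and $Q_{6s-1}\cdots Q_{4s+1}=V$, and let all other $Q_\ell$ be the identity. Then $b_0$ does not depend on $U$ or $V$. The first block of $y=A_0^{-1}b_0=(I-\rho W)^{-1}e$ is
\[
z=(I-\theta VU)^{-1}v_0,\qquad\theta=\rho^L.
\]
Since $s\leq\sqrt\kappa/48$, the number $T=1/(1-\theta)$ satisfies
\[
2\leq\frac{\sqrt\kappa}{24s}\leq T\leq\frac{\sqrt\kappa}{12s}.
\]
Also $\norm{z}\geq1/2$ and $\norm{y}^2\leq LT^2$.

\emph{Layout.} Choose a face between Alice's cube and a neighbor. Take an $s\times6s$ rectangle of mesh points whose columns $1,\ldots,3s$ lie on Alice's side of the face and whose columns $3s+1,\ldots,6s$ lie on the other. Place entry $r$ of blocks $\ell$ and $L+1-\ell$ at row $r$ and column $\ell$, for $1\leq\ell\leq6s$. Then $A_0$ couples only points at distance at most one.

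Keep the rectangle at distance more than $s$ from all cubes other than these two. Since $m\geq4s$, there is room for
\[
\nu=\lfloor(m-2s)/s\rfloor\,(m-2s)^{d-2}\geq2^{-d}m^{d-1}/s
\]
disjoint rectangles. Put a loop with matrices $(U_i,V_i)$ in the $i$th rectangle. On unused unknowns let $A$ be the identity and $b$ be zero, and scale $b$ to unit length. We undo this known scaling in the output.

Rows depending on $U_i$ lie in columns $1,\ldots,2s$, outside every ghost zone of Bob. Rows depending on $V_i$ lie in columns $4s+1,\ldots,6s$, outside Alice's ghost zone. Thus Alice can form her input from the $U_i$, and Bob can form his from the $V_i$.

Alice outputs an estimate of the first block $z_i$ of each loop. If~\eqref{eq:goal} holds, the squared errors sum to at most $\veps^2\nu LT^2$. For at least half of the loops, the relative error in $z_i$ is then at most $2\sqrt{2L}\,T\veps\leq\sqrt\kappa\,\veps\leq\sqrt\veps$. Call those loops \emph{solved}.

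\emph{Reduction to one loop.} Draw all $U_i,V_i$ independently by rounding Haar matrices to a finite net in $\SO(n)$. By uniform continuity we can choose the net so fine that relative error $\sqrt\veps$ for a rounded pair implies relative error $\veps'=2\sqrt\veps$ for the original pair. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on these inputs.

The probabilities that the individual loops are solved sum to at least $\nu/3$. So at least $\nu/5$ loops are each solved with probability at least $1/6$. Let $\Pi$ be the transcript. Independence of the pairs gives $\sum_iI(\Pi;U_i,V_i)\leq B$. One of these loops therefore has $\mathcal I:=I(\Pi;U_i,V_i)\leq5B/\nu$.

Regard the matrices of the other loops as private coins. Given $U_i$ and $\Pi$, Alice's coins are independent of $V_i$. She may therefore redraw them from their conditional law before forming her output, without changing its probability of success. Apply Sherstov's theorem with $\zeta=1/12$. The result is a protocol for the problem of Proposition~\ref{prop:loop}, with accuracy $\veps'$, success probability at least $1/12$, and $O((\mathcal I+2)\log^2(\mathcal I+2))$ bits.

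We check the hypotheses of that proposition. For large $\kappa_0$, we have $\veps'\leq\min\{\veps_0,1/T\}$, and $J=T\ln(1/\veps')$ lies between $\frac14T\ln(1/\veps)$ and $\frac12T\ln(1/\veps)$. The lower limit on $s$ gives
\[
1000\,TJ^2\leq\kappa^{3/2}\ln^2(1/\veps)/s^3\leq s=n.
\]
Hence $(\mathcal I+2)\log^2(\mathcal I+2)=\Omega(nJ)$. The two limits on $s$ imply $\ln(1/\veps)\leq\kappa^{1/4}$, so $nJ=\Theta(\sqrt\kappa\ln(1/\veps))$ and $nJ\leq\kappa$. It follows that $\mathcal I=\Omega(\sqrt\kappa\ln(1/\veps)/\ln^2\kappa)$. The theorem follows from $B\geq\nu\mathcal I/5$.
\endproof

A shallower ghost zone can only make the problem harder. Let $s_*=\lceil\kappa^{3/8}\sqrt{\ln(1/\veps)}\,\rceil$, and suppose the hypotheses of Theorem~\ref{thm:lower} hold for $s_*$. Then every algorithm with ghost depth at most $s_*$, including depth zero, needs $\widetilde\Omega(m^{d-1}\kappa^{1/8})$ bits.

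\section{Conclusions and future work}\label{sec:conclusion}

The ghost zone that lets an $s$-step method send $s$ times fewer messages also lets a solver move $s$ times fewer words, up to logarithmic factors. This holds for arbitrary positive definite matrices on a mesh with known spectral bounds. In the range of Theorem~\ref{thm:lower}, no algorithm improves on it by more than logarithmic factors in the worst case.

For processors that start with only their own rows, we have placed the exponent of $\kappa$ between $1/8$ and $1/4$, and we have not determined it. We conjecture that $1/4$ is correct. The same embedding would prove this if Proposition~\ref{prop:loop} held for $T$ as large as $n$ divided by a power of $\log n$. Our proof stops near $n^{1/3}$, because the additive terms in~\eqref{eq:rec} accumulate along the path and must stay below $1/T$.

We have not analyzed rounding errors in the local arithmetic, and we report no numerical experiments. The logarithmic factors in Theorem~\ref{thm:upper} are substantial at practical values of $s$. They come in part from applying $R$ to full accuracy in every step. Relaxing that accuracy as the residual decreases, in the spirit of~\cite{Carson17}, would permit smaller shifts with the same ghost zone. It would also be useful to learn the set $E$ during the iteration, and to treat unstructured graphs. For the latter, the kernel needs only a small separator whose removal leaves pieces of small diameter.

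\begin{thebibliography}{99}

\bibitem{AK} D.~Alistarh and J.~H. Korhonen, {\em Towards tight communication lower bounds for distributed optimisation}, arXiv:2010.08222.

\bibitem{Ancona} A.~Ancona, {\em Negatively curved manifolds, elliptic operators, and the Martin boundary}, Ann. of Math., 125 (1987).

\bibitem{AS} Y.~Arjevani and O.~Shamir, {\em Communication complexity of distributed convex learning and optimization}, arXiv:1506.01900.

\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen, and A.~Rao, {\em How to compress interactive communication}, SIAM J. Comput., 42 (2013).

\bibitem{Carson17} E.~Carson, {\em The adaptive $s$-step conjugate gradient method}, arXiv:1701.03989.

\bibitem{Carson19} E.~Carson, {\em An adaptive $s$-step conjugate gradient algorithm with dynamic basis updating}, arXiv:1908.04081.

\bibitem{CG89} A.~T. Chronopoulos and C.~W. Gear, {\em $s$-step iterative methods for symmetric linear systems}, J. Comput. Appl. Math., 25 (1989).

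\bibitem{DAmbra} P.~D'Ambra, M.~Bernaschi, M.~G. Carrozzo, and S.~Thomas, {\em Scalable $s$-step preconditioned conjugate gradient with Chebyshev basis and Gauss--Seidel Gram solve}, arXiv:2603.09790.

\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith, {\em Decay rates for inverses of band matrices}, Math. Comp., 43 (1984).

\bibitem{DHMY} J.~Demmel, M.~Hoemmen, M.~Mohiyuddin, and K.~Yelick, {\em Avoiding communication in sparse matrix computations}, in Proc. IPDPS, 2008.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, {\em The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842.

\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen, {\em From potential theory to matrix iterations in six steps}, SIAM Rev., 40 (1998).

\bibitem{FGKS} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford, {\em Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization}, in Proc. ICML, 2015.

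\bibitem{GO} G.~H. Golub and M.~L. Overton, {\em The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems}, Numer. Math., 53 (1988).

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson, {\em Query-to-communication lifting for BPP}, in Proc. FOCS, 2017.

\bibitem{Greenbaum} A.~Greenbaum, {\em Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989).

\bibitem{HHL} A.~W. Harrow, A.~Hassidim, and S.~Lloyd, {\em Quantum algorithm for linear systems of equations}, Phys. Rev. Lett., 103 (2009).

\bibitem{Meckes} E.~S. Meckes, {\em The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{NW} N.~Nisan and A.~Wigderson, {\em Rounds in communication complexity revisited}, SIAM J. Comput., 22 (1993).

\bibitem{Ransford} T.~Ransford, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

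\bibitem{SK} A.~H. Sameh and D.~J. Kuck, {\em On stable parallel linear system solvers}, J. ACM, 25 (1978).

\bibitem{SS} M.~Scquizzato and F.~Silvestri, {\em Communication lower bounds for distributed-memory computations}, arXiv:1307.1805.

\bibitem{Sherstov} A.~A. Sherstov, {\em Compressing interactive communication under product distributions}, SIAM J. Comput., 47 (2018).

\bibitem{SZA} S.~Shin, V.~M. Zavala, and M.~Anitescu, {\em Decentralized schemes with overlap for solving graph-structured optimization problems}, IEEE Trans. Control Netw. Syst., 7 (2020).

\bibitem{SCKD} E.~Solomonik, E.~Carson, N.~Knight, and J.~Demmel, {\em Trade-offs between synchronization, communication, and computation in parallel linear algebra computations}, ACM Trans. Parallel Comput., 3 (2016).

\bibitem{TW} A.~Toselli and O.~Widlund, {\em Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

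\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo, {\em Communication complexity of convex optimization}, J. Complexity, 3 (1987).

\bibitem{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, {\em The communication complexity of optimization}, arXiv:1906.05832.

\end{thebibliography}

\end{document}
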